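# Learning with finitely many support constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kernel machine that must satisfy a convex constraint at every point of its input space has, in general, no finite kernel expansion. We prove that for analytic kernels this failure is unstable. After an arbitrarily small random offset is put in the regularizer, the exact solution under any strictly feasible semialgebraic convex constraint on the tasks and their derivatives is the offset plus a finite kernel expansion. With $\ell$ examples in dimension $d$, a Lipschitz loss, regularization weight $\lambda$ and an offset of size $\varepsilon$, the constraint is active at only $O(\log^d(\ell/(\lambda\varepsilon)))$ points, and the exponent $d$ is optimal. We also show that the Gaussian reproducing kernel Hilbert space has a norm, arbitrarily close to the usual one, for which all these problems have finite expansions with no offset.

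**Key words:** kernel machines; shape constraints; representer theorem; random analytic functions.

## 1 Introduction

Kernel machines are practical because the representer theorem turns a variational problem into a finite expansion. Gori and Melacci [1] asked what remains of this when the tasks obey a convex constraint on the whole input space. They proved that the expansion survives linear equalities, and observed that the expansion on the training examples is lost already for $f\ge0$. The theory developed in [2] represents the solution through the reactions of the *support constraints*, but there may be a continuum of these. Finite-dimensional methods therefore sample the constraint [1], tighten it on a covering [3], or replace the linear model by a sum of squares [4].

In this paper we keep the linear model and the exact constraint, and recover a finite representer theorem by an arbitrarily small change of the regularizer. Some change is necessary (Example 1). For the Gaussian kernel it suffices to add one small random linear term to the objective. A single draw serves all training sets, and the number of support constraints is polylogarithmic (Theorem 1), with the best possible exponent (Proposition 2). A similar result holds for every real-analytic kernel (Theorem 2). The perturbation can also be absorbed into the Gaussian kernel without changing its function space. This gives one kernel with an exact finite representer theorem for all the constraints considered here (Theorem 3). They include non-negativity, polytopes, monotonicity, convexity and linear matrix inequalities.

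The closest results that we know come from other settings. In semi-infinite programming, reduction to finitely many active constraints is classical under non-degeneracy assumptions [5], and generic linear objectives are known to remove degeneracy from finite-dimensional semialgebraic programs [6]. Polyanskiy and Wu [7] used complex analysis to show that the nonparametric likelihood estimator of a univariate Gaussian mixture has logarithmically many atoms. Han, Shen and Wu [8] treat higher dimensions, and Jiang [9] obtains polylogarithmic sparsity by random reweighting. In those mixture problems the function whose extrema are counted is a finite sum over the data. Here it contains the unknown reaction, which ranges over an infinite-dimensional set and adapts to the perturbation.

Our idea is that a perturbation which is tiny on the input space can still dominate every possible reaction at complex arguments. There it prevents the contact equations from having solutions on some sphere. We then count the solutions inside the sphere by the theorems of Rouché and Bézout, as in [8,10]. The use of tube volumes to obtain transversality follows Yomdin [11].

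## 2 Learning from pointwise constraints

Let $K$ be a real-analytic positive semidefinite kernel on $\mathbb R^d$, with reproducing kernel Hilbert space $\mathcal H$. Let $X\subset\mathbb R^d$ be compact and semialgebraic. For $f=(f_1,\dots,f_p)$ we write $J^sf=(\partial^\alpha f)_{|\alpha|\le s}$. Given $x_1,\dots,x_\ell\in X$, convex losses $\mathcal L_k:\mathbb R^p\to\mathbb R$, a weight $\lambda>0$ and a smooth offset $\psi$, we consider

$$\min_{f\in\psi+\mathcal H^p}\ \sum_{k=1}^{\ell}\mathcal L_k(f(x_k))+\frac\lambda2\|f-\psi\|^2\quad\text{s.t.}\quad \phi(x,J^sf(x))\ge0\ \ \forall x\in X. \tag{1}$$

We always assume that $\phi$ is continuous, semialgebraic and concave in its second argument, and that some $f^\circ\in\mathcal H^p$ satisfies the constraint strictly. Several constraints are combined by taking their minimum, and matrix inequalities by taking the least eigenvalue. When (1) is feasible, it has a unique solution. Its *contact points* are the $x\in X$ with $\phi(x,J^sf(x))=0$.

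We use standard facts on projections, stratifications and dimensions of semialgebraic sets [12]. The letters $c,C$ denote positive constants that may change from line to line.

The constraint is encoded by the compact semialgebraic set

$$\Theta=\{(x,a,b):\ x\in X,\ |a|^2+b^2=1,\ a\cdot y\ge b\text{ whenever }\phi(x,y)>0\}.$$

The set $\{\phi(x,\cdot)>0\}$ is nonempty, open and convex, with closure $\{\phi(x,\cdot)\ge0\}$. Hence $f$ is feasible if and only if $a\cdot J^sf(x)\ge b$ on $\Theta$. A point $x$ is then a contact point exactly when equality holds for some $(x,a,b)\in\Theta$, necessarily with $a\ne0$. By compactness, $f^\circ$ satisfies these inequalities with a positive margin.

**Lemma 1.** *Suppose that $h^\circ\in\mathcal H^p$ satisfies $a\cdot J^s(\psi+h^\circ)(x)-b\ge\gamma>0$ on $\Theta$. Then the solution of (1) is $f=\psi+h$, where*

$$h=\sum_{k=1}^\ell w_kK(\cdot,x_k)+\int_\Theta\sum_{|\alpha|\le s}a_\alpha\,\partial_x^\alpha K(\cdot,x)\,d\mu(x,a,b). \tag{2}$$

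*Here $-\lambda w_k$ is a subgradient of $\mathcal L_k$ at $f(x_k)$, and $\mu\ge0$ is supported where $a\cdot J^sf(x)=b$. With $W=\sum_k|w_k|$, we have $\gamma\mu(\Theta)\le(\|h^\circ\|+CW)^2$.*

*Proof.* Eq. (2) is the multiplier rule under Slater's condition for a constraint with values in the continuous functions on $\Theta$ [13]. Pairing it with $h^\circ-h$ and setting $\rho=\|h^\circ-h\|$ gives

$$\gamma\mu(\Theta)-CW\rho\le\langle h,h^\circ-h\rangle\le\|h^\circ\|\rho-\rho^2 .$$

Maximizing over $\rho$ gives the bound. ∎

For uniformly Lipschitz losses, $W\le C\ell/\lambda$. For the quadratic loss $\frac12|f(x_k)-y_k|^2$, comparison with $\psi+h^\circ$ gives $W\le C\ell/\lambda+\|h^\circ\|\sqrt{\ell/\lambda}$, where $C$ bounds the residuals of $\psi+h^\circ$.

If there are only finitely many contact points $z_1,\dots,z_N$, then (2) becomes

$$f=\psi+\sum_{k=1}^\ell w_kK(\cdot,x_k)+\sum_{n=1}^N\sum_{|\alpha|\le s}u_{n,\alpha}\,\partial_x^\alpha K(\cdot,z_n),\qquad u_{n,\alpha}\in\mathbb R^p. \tag{3}$$

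Since the optimality conditions are sufficient, $f$ then also solves the problem constrained only at the $z_n$. For constraints on values, as in [1], no derivatives appear in (3). We write $g(x)=e^{-x\cdot x/2}$, so that $g(x-x')$ is the Gaussian kernel.

*Example 1.* Take the Gaussian kernel, $d\ge2$, $\psi=0$, the constraint $f\ge1$ on the unit ball, and the quadratic loss with the single example $(0,0)$. By (2), $f=g*(w\delta_0+\nu)$, where $w<0$ and $\nu\ge0$ is supported on the contact points. The solution is radial by uniqueness, and convolution with $g$ is injective on compactly supported distributions. If (3) held, $w\delta_0+\nu$ would be rotation invariant and finitely supported, so $f=Ag$ with $A\ge e^{1/2}$. The origin would not be a contact point, which forces $A=w<0$. Thus no finite expansion exists.

We now show that contact points satisfy $d$ algebraic differential equations. For functions with $r$ components, let $M$ be the number of entries of $J^{s+1}$. A *proper system* is a $d$-tuple $P$ of real polynomials on $\mathbb C^d\times\mathbb C^M$ whose common zero set has complex dimension at most $M$. Real invertible linear changes of variables preserve properness and degree.

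**Lemma 2.** *For every semialgebraic set $\Theta$ of triples $(x,a,b)$ there is a proper system $P$ with the following property. Let $u:\mathbb R^d\to\mathbb R^r$ be smooth and satisfy $a\cdot J^su(x)\ge b$ on $\Theta$, with equality at a triple $(x,a,b)$ with $a\ne0$. Then*

$$P(x,J^{s+1}U(x))=0 \tag{4}$$

*whenever $U$ is a real multiple of $u$ or of $u/g$.*

*Proof.* We first confine $(x,J^{s+1}u(x))$ to a semialgebraic set $Y$ of codimension at least $d+1$. Discard the triples with $a=0$ and normalize the others by $|a|=1$. Partition them into finitely many smooth semialgebraic manifolds on which $\max\{|\alpha|:a_\alpha\neq0\}$ is constant. It suffices to treat one such manifold $\Sigma$. We may assume that this maximum is $s$, since adding free jet coordinates preserves codimension.

Let $M'$ be the number of entries of $J^s$. Let $\Gamma\subset\mathbb R^{2(d+M')}$ consist of the $(x,y,\xi,a)$ such that $\theta=(x,a,a\cdot y)\in\Sigma$ and the form

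$$y\cdot da-db-\xi\cdot dx$$

vanishes on $T_\theta\Sigma$. This set is semialgebraic. Substituting $b=a\cdot y$ shows that $\xi\cdot dx+a\cdot dy$ vanishes on each smooth stratum of $\Gamma$. It also vanishes on the manifold, of one more dimension, obtained by multiplying $(\xi,a)$ by positive scalars. Its differential is the standard symplectic form, so that manifold is isotropic and has dimension at most $d+M'$. Hence $\dim\Gamma\le d+M'-1$.

At a triple where equality holds, $a\cdot J^su(x)-b$ has a minimum on $\Sigma$. Therefore $(x,J^su(x),\xi,a)\in\Gamma$, where

$$\xi_i=-a\cdot J^s(\partial_iu)(x),\qquad i=1,\dots,d.$$

Given a point of $\Gamma$, these are $d$ affine equations for the $M-M'$ derivatives of order $s+1$. Their linear parts are independent, because the nonzero vector polynomial $\sum_{|\alpha|=s}a_\alpha z^\alpha$ stays nonzero when multiplied by a nonzero linear form. Projecting, we obtain $Y$ with

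$$\dim Y\le(d+M'-1)+(M-M'-d)=M-1.$$

By the Leibniz rule, $J^{s+1}(u/g)=g^{-1}B(x)J^{s+1}u$ for a polynomial matrix $B$. The points $(x,\tau y)$ and $(x,\tau B(x)y)$, with $(x,y)\in Y$ and $\tau\in\mathbb R$, form a semialgebraic set of dimension at most $M$. Its vanishing ideal has height at least $d$. By prime avoidance, choose $P_1,\dots,P_d$ in this ideal, each outside the minimal primes of the ideal generated by the previous ones. This system is proper. ∎

## 3 Counting under random perturbations

We call a holomorphic function *real* if its Taylor coefficients at $0$ are real. For $U=\sum u_\alpha z^\alpha$ and $t>0$, set

$$\|U\|_t^2=\sum_\alpha\alpha!\,t^{-|\alpha|}|u_\alpha|^2,\qquad\text{so that}\qquad |U(z)|\le\|U\|_t\,e^{t|z|^2/2}.$$

Let $\mathcal F_t$ be the Hilbert space of real entire functions with $\|U\|_t<\infty$. With independent real standard normal variables $\xi_\alpha$, define

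$$V^{(t)}(z)=\sum_\alpha\xi_\alpha\sqrt{t^{|\alpha|}/\alpha!}\;z^\alpha,\qquad \mathbb E\|V^{(t)}\|_{t'}^2=(1-t/t')^{-d}\quad(t'>t). \tag{5}$$

The jet of a real function cannot take arbitrary complex values at real points. To treat all points uniformly, we replace jets by real interpolating polynomials. Put $m=s+2$ and $p_\zeta(w)=(w-\zeta)^m(w-\bar\zeta)^m$. Let $\Pi$ be the space of real polynomials of degree less than $2m$ in each of $d$ variables. For real $U$ and $z\in\mathbb C^d$, let $T_zU\in\Pi$ be the remainder of $U$ modulo $p_{z_1}(w_1),\dots,p_{z_d}(w_d)$. This tensor Hermite interpolant has the same $(s+1)$-jet as $U$ at $z$.

**Lemma 3.** *(i) The polynomial $T_zU$ and its first derivatives in $z\in\mathbb R^{2d}$ have norm at most $(2+|z|)^C\sup_{|\omega|\le|z|+\sqrt d}|U(\omega)|$.*

*(ii) Fix $t>0$ and $n_0\in\mathbb N$. Let $R\ge1$ and $z^n\in A_n:=\{z:\ \big||z|-R-3n\big|<1\}$ for $n=1,\dots,n_0$. Then the vector $(e^{-tR^2/2}T_{z^n}V^{(t)})_n$ has a density on $\Pi^{n_0}$ bounded by $e^{CR}$, uniformly in the $z^n$.*

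*Proof.* Part (i) follows from Hermite's formula on the torus $|\omega_j|=|z_j|+1$,

$$T_zU(w)=\frac1{(2\pi i)^d}\oint U(\omega)\prod_j\frac{p_{z_j}(\omega_j)-p_{z_j}(w_j)}{(\omega_j-w_j)\,p_{z_j}(\omega_j)}\,d\omega ,$$

where the torus is held fixed when differentiating.

For (ii), let $T:\mathcal F_t\to\Pi^{n_0}$ be the map $U\mapsto(T_{z^n}U)_n$. The vector $(T_{z^n}V^{(t)})_n$ has covariance $TT^*$. It is therefore enough to find a right inverse of $T$ of norm at most $e^{-tR^2/2+CR}$. We construct a preimage of the vector whose $n$-th entry is a monomial $w^\beta$ and whose other entries vanish.

For each $n'\ne n$, choose a coordinate $j(n')$ in which the moduli of $z^n$ and $z^{n'}$ differ by at least $4\rho_0:=1/\sqrt d$. Fix $j$, put $\zeta=z^n_j$, and let $\pi_j$ be the product of the $p_{z_j^{n'}}$ with $j(n')=j$. Then $|\pi_j|\ge c$ within distance $3\rho_0$ of $\zeta$. We seek a real $U_j$ of one variable such that

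$$\pi_j\mid U_j,\qquad U_j\equiv w^{\beta_j}\pmod{p_\zeta},\qquad\|U_j\|_t\le e^{-t|\zeta|^2/2+CR}.$$

The product $\prod_jU_j(w_j)$ is then the required preimage.

If $|\operatorname{Im}\zeta|\le\rho_0$, put $x=\operatorname{Re}\zeta$ and $U_j=\pi_je^{txw}Q$, where $Q$ is the remainder of $w^{\beta_j}e^{-txw}/\pi_j$ modulo $p_\zeta$. Hermite's formula on $|w-x|=2\rho_0$ bounds the coefficients of $Q$ by $e^{-t|\zeta|^2+CR}$.

If $|\operatorname{Im}\zeta|>\rho_0$, put $E(w)=\pi_j(w)(w-\bar\zeta)^me^{t\bar\zeta w}$. Let $Q$ be the Taylor polynomial of degree $m-1$ of $w^{\beta_j}/E$ at $\zeta$. Cauchy's formula on $|w-\zeta|=\rho_0$ gives the same bound on its coefficients. Take $U_j(w)=(EQ)(w)+\overline{(EQ)(\bar w)}$, whose second term vanishes to order $m$ at $\zeta$.

In both cases the norm bound follows from $\|w^ke^{t\bar\zeta w}\|_t\le C_k(1+|\zeta|)^ke^{t|\zeta|^2/2}$. ∎

**Proposition 1.** *Fix $s,\Delta\in\mathbb N$, $t_1,\dots,t_r>0$ and $\kappa\in(0,1]$. Let $V=(V_1,\dots,V_r)$ have independent components distributed as $V^{(t_i)}$. For every $R\ge C$, the following holds with probability at least $1-e^{-cR^2}$. For all proper systems $P$ of degree at most $\Delta$, and all real $U$ holomorphic near $\{|z|\le(1+\kappa)R\}$ with*

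$$|U_i-V_i|\le e^{(t_i/2-\kappa)R^2}\quad\text{on that ball},\qquad i=1,\dots,r,$$

*Eq. (4) has at most $CR^{2d}$ complex solutions with $|z|\le R$.*

*Proof.* We use three known facts.

- *Tube volumes* ([14], applied to the Zariski closure). If $Z\subset\mathbb R^n$ is semialgebraic of codimension at least $k$ and $0<\delta\le L$, then the points of norm at most $L$ within distance $\delta$ of $Z$ have volume at most $C_ZL^{n-k}\delta^k$.
- *Rouché's theorem* [15]. If a homotopy of holomorphic maps from a neighborhood of a closed ball of $\mathbb C^d$ into $\mathbb C^d$ has no zeros on the sphere, then each map has finitely many zeros in the ball, with the same total multiplicity.
- *Bézout's inequality* [16]. The isolated common zeros of $d$ polynomials on $\mathbb C^d$ have total multiplicity at most the product of the degrees.

*Step 1: a set of large codimension.* Let $D=\dim\Pi^r$. For a proper $P$, put

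$$Z_P=\{(z,Q)\in\mathbb C^d\times\Pi^r:\ P(z,J^{s+1}Q(z))=0\}.$$

For non-real $z$, the map $Q\mapsto J^{s+1}Q(z)$ is onto $\mathbb C^M$. Indeed, take a complex polynomial with a given jet at $z$ and zero jet at $\bar z$, add its reflection, and apply $T_z$. So this part of $Z_P$ has real dimension at most $2M+(D-2M)=D$. For real $z$ the map is onto $\mathbb R^M$, and the real zeros of $P$ have dimension at most $M$. This part has dimension at most $M+(D-M)=D$ as well.

The proper systems of degree at most $\Delta$ form a semialgebraic subset of a coefficient space $\mathbb R^q$. Set $n_0=q+1$. The union of the Cartesian powers

$$Z=\bigcup_P(Z_P)^{n_0}\subset(\mathbb C^d\times\Pi^r)^{n_0}$$

is semialgebraic, does not depend on $R$, and has codimension at least $2dn_0-q$.

*Step 2: a sphere without solutions.* Write $\hat U_i=e^{-t_iR^2/2}U_i$ and $\delta=2e^{-\kappa R^2}$. Let $\mathcal B$ be the closed ball of radius $R+3n_0+1+\sqrt d$. For large $R$ this radius is less than $(1+\kappa/2)R$.

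Call a real function $U'$, holomorphic near $\mathcal B$, *close* if $|\hat U'_i-\hat V_i|\le\delta$ on $\mathcal B$ for all $i$. Call a radius $\rho$ *blocked* for $P$ if (4) has a solution with $|z|=\rho$ for some close function. We show that, with the stated probability, every $P$ has an unblocked radius in $[R,R+3n_0+1]$.

Let $\beta>0$ be a small constant and $L=e^{\beta R^2}$. By (5), except with probability $C_\beta e^{-\beta R^2/2}$,

$$\|V_i\|_{t_i+\beta}\le e^{\beta R^2/4}\quad\text{for all }i. \tag{6}$$

For large $R$, this implies $|\hat V_i|\le L$ on $\mathcal B$. Let $\mathcal T$ be the set of points of norm at most $R^{C_1}L$ within distance $R^{C_1}L\delta$ of $Z$, where $C_1$ is a sufficiently large constant. Put

$$\Omega=\Big\{(z^n)_n\in\prod_nA_n:\ (z^n,T_{z^n}\hat V)_n\in\mathcal T\Big\}.$$

Lemma 3(ii), Fubini's theorem and the tube bound give

$$\mathbb E\operatorname{vol}\Omega\le e^{CR}\operatorname{vol}\mathcal T\le e^{CR}L^{C_2}\delta^{2dn_0-q},$$

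where $C_2$ does not depend on $\beta$.

Suppose that (6) holds and that all radii in $[R,R+3n_0+1]$ are blocked for some $P$. Let $\hat P$ be the proper system obtained by writing (4) in terms of $\hat U$. In the middle half of each shell $A_n$, choose at least $c/\delta$ radii, $2\delta$ apart. Each gives a point $z$ and a close $U'$ with $(z,T_z\hat U')\in Z_{\hat P}$. The open $\delta$-balls around these points are disjoint, lie in $A_n$, and have total volume at least $c\delta^{2d-1}$. By Lemma 3(i), for every $z'$ in these balls, $(z',T_{z'}\hat V)$ has norm at most $R^CL$ and lies within $R^CL\delta$ of $Z_{\hat P}$. Therefore $\operatorname{vol}\Omega\ge c\delta^{(2d-1)n_0}$.

By Markov's inequality, this event has probability at most

$$e^{CR}L^{C_2}\delta^{n_0-q}=e^{CR}L^{C_2}\delta .$$

Choosing $\beta=\kappa/(2C_2)$ proves the claim.

*Step 3: counting.* Suppose that (6) holds and that $\rho$ is unblocked for $P$. Let $U$ be as in the statement. On the ball of radius $(1+\kappa)R$ we have $|\hat U_i|\le e^{CR^2}$. The homogeneous part of $\hat U_i$ of degree $k$ is thus bounded on $\mathcal B$ by

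$$e^{CR^2}\Big(\frac{1+\kappa/2}{1+\kappa}\Big)^k.$$

Hence a Taylor polynomial $U^*$ of degree at most $CR^2$ satisfies $|\hat U_i^*-\hat U_i|\le\delta/2$ on $\mathcal B$. Every function on the segment from $U$ to $U^*$ is close, so none of them gives a solution with $|z|=\rho$. By Rouché and Bézout, $U$ gives at most $(\Delta CR^2)^d$ solutions with $|z|\le\rho$. ∎

**Corollary 1.** *Let $V$ be as above. Fix $s$, $\Delta$, numbers $0<\tau_i<t_i$ and a bounded set $X'\subset\mathbb C^d$. For every $\eta\in(0,1/2]$, the following holds with probability at least $1-\eta$. For all proper $P$ of degree at most $\Delta$ and all real entire $U$ with $\Lambda:=\max_i\|U_i-V_i\|_{\tau_i}<\infty$, Eq. (4) has at most $C\log^d((2+\Lambda)/\eta)$ solutions in $X'$.*

*In particular, almost surely, for all $s$, all proper $P$ and all such $U$, Eq. (4) has finitely many solutions in each bounded set.*

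*Proof.* Choose $\kappa$ with $\tau_i(1+\kappa)^2/2\le t_i/2-2\kappa$ for all $i$. By a union bound, with probability at least $1-\eta$ the conclusion of Proposition 1 holds for all integers $R\ge C\sqrt{\log(1/\eta)}$. We take $C$ large enough that these balls contain $X'$, and use the least such $R$ with $e^{\kappa R^2}\ge\Lambda$. The last assertion follows by letting $\eta\to0$ and taking a countable intersection. ∎

## 4 Learning under a random offset

For the Gaussian kernel, $U\mapsto gU$ is an isometry of $\mathcal F_1$ onto $\mathcal H$ [17]. Let $v=gV$, where $V$ consists of $p$ independent copies of $V^{(1/2)}$. By (5), $v\in\mathcal H^p$ almost surely and $\mathbb E\|v\|^2=2^dp$. Taking $\psi=\varepsilon v$ in (1) amounts to adding the linear term $-\lambda\varepsilon\langle v,f\rangle$ to the objective. The linear penalty of [1] also produces an offset, although there it is used in place of the hard constraint.

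**Theorem 1.** *Let $K$ be the Gaussian kernel. There is a constant $C$, depending only on $X$ and $\phi$, such that for every $\eta\in(0,1/2]$ the following holds with probability at least $1-\eta$ over $v$. Simultaneously for all $\varepsilon\in(0,1]$, all training sets, all convex losses and all $\lambda>0$, the solution of (1) with $\psi=\varepsilon v$ has*

$$N\le C\log^d\frac{2+W}{\varepsilon\eta}$$

*contact points, and has the finite expansion (3). Its distance in $\mathcal H^p$ from the solution with $\psi=0$ is at most $\varepsilon\|v\|$.*

*Proof.* With probability at least $1-\eta/2$ we have $\|v\|^2\le C/\eta$. Lemma 1 with $h^\circ=f^\circ-\varepsilon v$ then gives $\mu(\Theta)\le C(2+W)^2/\eta$. The functions

$$z\mapsto \partial_x^\alpha g(z-x)/g(z)=\partial_x^\alpha e^{z\cdot x-|x|^2/2},\qquad x\in X,\ |\alpha|\le s,$$

form a bounded subset of $\mathcal F_\tau$ for every $\tau>0$. By (2), $U=f/(\varepsilon g)$ therefore satisfies

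$$\|U_i-V_i\|_{1/4}\le \frac{C(2+W)^2}{\varepsilon\eta}.$$

By Lemma 2, the contact points solve (4) for a fixed proper system. Corollary 1, used with $\eta/2$, bounds their number. Finally, $\psi\mapsto f$ is a proximal map on $\mathcal H^p$, and hence is nonexpansive. ∎

For uniformly Lipschitz losses, or the quadratic loss with bounded labels, the bounds on $W$ in Section 2 give

$$N\le C\log^d\frac{2+\ell/\lambda}{\varepsilon\eta}.$$

The exponent cannot be lowered, even for non-negativity.

**Proposition 2.** *Take the Gaussian kernel, the constraint $f\ge0$ on $[0,1]^d$, and the quadratic loss with label $-1$ at the $\ell=n^d$ points of $\{1/n,\dots,1\}^d$, where $n\ge2$. Let $\lambda=n^{-An}$, with $A$ large enough in terms of $d$. For every $\psi\in\mathcal H$ with $\lambda\|\psi\|^2\le1$, there are at least $n^d\ge c(\log W/\log\log W)^d$ contact points.*

*Proof.* Comparison with the zero function gives $\lambda\|f-\psi\|^2\le\ell+1$ and $\lambda W\le\ell+1$. Moreover $\lambda w_k=-(f(x_k)+1)\le-1$. Thus $\log W$ is of order $n\log n$.

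Suppose that there are fewer than $n^d$ contact points. Some nonzero polynomial $Q$, of degree less than $n$ in each variable, vanishes at all of them. Normalize it so that the maximum of $|Q|$ on the grid is $1$. Lagrange's formula gives $\|gQ^2\|\le n^{Cn}$. Pairing (2) with $gQ^2$ removes the integral, so

$$e^{-d/2}\le\lambda\,|\langle f-\psi,gQ^2\rangle|\le\sqrt{\lambda(\ell+1)}\;n^{Cn}.$$

This is false for large $A$. ∎

A general analytic kernel may extend only to a thin complex neighborhood of $X$. We handle this by a change of variables, and by adapting the offset to a bound on $W$. The offset need not lie in $\mathcal H^p$.

**Theorem 2.** *Let $K$ be any real-analytic kernel. There are $C$ and $\varepsilon_0\in(0,1]$, depending only on $K$, $X$ and $\phi$, with the following property. For all $W_0\ge2$, $\varepsilon\in(0,\varepsilon_0]$ and $\eta\in(0,1/2]$ there is a centered Gaussian real-analytic offset $\psi$ such that, with probability at least $1-\eta$, we have $\max_X|J^s\psi|\le\varepsilon$, and every problem (1) with $W\le W_0$ has a solution of the form (3) with*

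$$N\le C\log^d\frac{W_0}{\varepsilon\eta}.$$

*Proof.* Choose $\rho$ with $X\subset\{|x|<\rho\}$. For some $\sigma>0$, the functions $\partial_x^\alpha K(\cdot,x)$ with $x\in X$ and $|\alpha|\le s$ are holomorphic and uniformly bounded near $\mathcal D=\{|z|\le\rho,\ |\operatorname{Im}z|\le2\sigma\}$.

On the open complex unit ball consider

$$\chi_0(z)=c_0\,z\,(1-\log(1-z\cdot z)).$$

There $\operatorname{Re}(1-z\cdot z)>2|\operatorname{Im}z|^2$ and $|1-z\cdot z|<2$, so $|\operatorname{Im}\chi_0|\le\sigma$ for small $c_0>0$. The radial profile $c_0t(1-\log(1-t^2))$ has non-negative Taylor coefficients and equals $\rho$ at some $t_0<1$. Let $\chi$ be a Taylor polynomial of $\chi_0(t_0z)$ of high degree. Then $\chi$ maps the closed complex unit ball into $\mathcal D$. It restricts to a radial diffeomorphism of $\mathbb R^d$, under which the preimage of $X$ lies in $\{|x|\le\rho_1\}$ for some $\rho_1<1$.

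By the chain rule, $J^sf(\chi(x))=B(x)J^s(f\circ\chi)(x)$, where $B$ is rational and invertible on $\mathbb R^d$. Apply Lemma 2 to $\{(x,B(x)^\top a,b):(\chi(x),a,b)\in\Theta\}$. It gives a proper system that $f\circ\chi$ satisfies at the preimages of the contact points.

Let $\varepsilon_0$ be at most half the margin of $f^\circ$. If $\max_X|J^s\psi|\le\varepsilon_0$ and $W\le W_0$, then Lemma 1 with $h^\circ=f^\circ$ gives $|h\circ\chi|\le C_0W_0^2$ on the closed complex unit ball.

Fix $\rho_2\in(\rho_1,1)$ and $\kappa>0$ with $(1+\kappa)^3\rho_2^2\le1-4\kappa$. Let $V$ consist of $p$ independent copies of $V^{(1)}$, and define

$$\psi(\chi(x))=A\,V((1+\kappa)Rx),\qquad A=C_0W_0^2\,e^{-(1/2-\kappa)R^2}.$$

With probability at least $1-\eta/2$, all $\|V_i\|_{1+\kappa}$ are at most $C/\sqrt\eta$. In that case $|\psi\circ\chi|\le CW_0^2\eta^{-1/2}e^{-\kappa R^2}$ on the complex ball of radius $\rho_2$. Take $R^2=C\log(W_0/(\varepsilon\eta))$ with $C$ large. Cauchy's estimates and the chain rule then give $\max_X|J^s\psi|\le\varepsilon$.

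The function $U(z)=A^{-1}(f\circ\chi)\big(z/((1+\kappa)R)\big)$ now satisfies the hypothesis of Proposition 1, whose failure probability is at most $\eta/2$. The contact points give distinct solutions, with $|z|\le R$, of a rescaled proper system of fixed degree. Thus $N\le CR^{2d}$. ∎

## 5 Learning under a perturbed kernel

We finally remove the offset. In this section $\mathcal H$, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to the Gaussian kernel. For $j\ge1$ put $t_j=(1+2^{-j})/2$, let the $V_j$ be independent and distributed as $V^{(t_j)}$, and set $v_j=gV_j$. For $\varepsilon>0$ define

$$K(x,x')=g(x-x')+\varepsilon\sum_{j\ge1}c_j\,v_j(x)v_j(x'),\qquad c_j=\frac{2^{-j}}{1+\|v_j\|^2}. \tag{7}$$

The $V_j$ have strictly decreasing growth rates. The first one that appears in a solution will play the role of the offset.

**Theorem 3.** *Almost surely, $K$ is a real-analytic kernel whose Hilbert space is $\mathcal H$, with*

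$$(1+\varepsilon)^{-1}\|f\|^2\le\|f\|_K^2\le\|f\|^2,$$

*and it has the following properties.*

*(i) For all $p$, $s$, $X$ and $\phi$ as in Section 2, all training sets, all convex losses and all $\lambda>0$, the solution of (1) with the norm $\|\cdot\|_K$ and $\psi=0$ is a finite expansion (3).*

*(ii) For the scalar constraint $f\ge0$, the number of terms has a bound depending only on $K$, $X$ and $\ell$.*

*Proof.* The series (7) converges locally uniformly on $\mathbb C^{2d}$. We have $K(\cdot,x)=S\,g(\cdot-x)$, where $S=I+\varepsilon\sum_jc_j\langle\cdot,v_j\rangle v_j$ satisfies $I\le S\le(1+\varepsilon)I$. Hence $\|f\|_K^2=\langle f,S^{-1}f\rangle$, which gives the first claim.

Put $\tau_j=(t_j+t_{j+1})/2$. Almost surely, three things hold.

- The $v_j$ are dense in $\mathcal H$. Their laws converge to that of $gV^{(1/2)}$, which has full support, so by independence they visit every set of a countable base.
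- For each $j$, the sum $\sum_{i>j}2^{-i}\|V_i\|_{\tau_j}$ is finite, since its expectation is finite by (5).
- The last assertion of Corollary 1 holds for every finite tuple of distinct $V_j$, with the corresponding $\tau_j$.

Fix such an outcome. For nonzero $h\in g\mathcal F_{1/2}$, let its *index* be the least $j$ with $\langle h,v_j\rangle\ne0$. Since $c_i|\langle h,v_i\rangle|\le2^{-i}\|h\|$, we have

$$Sh/g\in\varepsilon c_j\langle h,v_j\rangle V_j+\mathcal F_{\tau_j}. \tag{8}$$

(i) By Lemma 1, $f=Sh$ componentwise, where $h$ is the right side of (2) with the Gaussian kernel in place of $K$. Its components lie in $g\mathcal F_{1/2}$. If $h=0$ there is nothing to prove. Otherwise, row reduction gives a basis $h^1,\dots,h^r$ of the span of these components with distinct indices $j_1,\dots,j_r$. By (8), we can normalize it so that $u=(Sh^1,\dots,Sh^r)$ satisfies $u_i/g\in V_{j_i}+\mathcal F_{\tau_{j_i}}$.

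Write $f=Au$, where $A\in\mathbb R^{p\times r}$ has rank $r$. Then $u$ satisfies the inequalities of $\{(x,A^\top a,b):(x,a,b)\in\Theta\}$, where $A^\top$ acts on each $a_\alpha$. By Lemma 2 and Corollary 1, the triples in the support of $\mu$ with $A^\top a\ne0$ lie over finitely many points $x$. Multiplying (2) by $A^\top$ shows that $A^\top f$ is a finite expansion. So is $f=A(A^\top A)^{-1}A^\top f$.

(ii) Here $(h/g)(z)=\int e^{z\cdot x}\,d\nu(x)$, where $\nu$ is a signed measure on $X$ that is non-negative off the training points. Its moments satisfy

$$\Big|\int x^\alpha d\nu\Big|=|\langle h,x^\alpha g\rangle|\le\sqrt{\alpha!}\,\|h\|.$$

Let $\pi_i(x)=\prod_k((x-x_k)_i)^2$, so that $\pi_i\nu\ge0$. Hermite interpolation in each coordinate, on a fixed large circle, gives

$$e^{z\cdot x}=Q_z(x)+\sum_{i=1}^d\pi_i(x)\,r_i(x,z).$$

Here $Q_z$ has degree less than $2\ell$ in each variable. Its coefficients, and the $r_i$ on $X$, are bounded by $Ce^{C|z|}$, where $C$ depends only on $\ell$ and $X$. Since $|\int\pi_ir_i\,d\nu|\le\sup_X|r_i|\int\pi_i\,d\nu$, the moment bounds give $|(h/g)(z)|\le C\|h\|e^{C|z|}$.

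For $h\ne0$, the function $h/(g\|h\|)$ therefore belongs to

$$\mathcal K=\{H\in\mathcal F_1:\ \|H\|_1=1,\ |H(z)|\le Ce^{C|z|}\text{ on }\mathbb C^d\}.$$

By Cauchy's estimates, $\mathcal K$ is a compact subset of $\mathcal F_{1/2}$.

Let $P$ be the system of Lemma 2 for the constraint $f\ge0$ on $X$. For $H\in\mathcal K$ put $U_H=S(gH)/g$. By (8) and Corollary 1, applied to a rescaling of $P$, Eq. (4) for $U_H$ has a discrete solution set. Choose a sphere that encloses $X$ and avoids this set. The function $U_H$ depends continuously on $H$, locally uniformly in $z$, so Rouché's theorem bounds the number of solutions in $X$ on a neighborhood of $H$. By compactness, one bound holds on all of $\mathcal K$. By Lemma 2 it bounds the number of contact points of every nonzero solution. ∎

## 6 Conclusions

For analytic kernels, an arbitrarily small perturbation of the regularizer restores the finite expansion that convex constraints destroy. The constraint stays exact on the whole input space, in any dimension and for any number of tasks. Example 1 shows that the perturbation cannot be dropped. The constants depend on the dimension and on the constraint, and we have not studied the cost of locating the support constraints. Kernels of finite smoothness, such as the Green's functions of the finite-order operators in [1], are not covered.

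## References

1. Gori, M., Melacci, S.: Learning with convex constraints. In: International Conference on Artificial Neural Networks (2010)
2. Gnecco, G., Gori, M., Melacci, S., Sanguineti, M.: Foundations of support constraint machines. Neural Computation **27** (2015) 388–480
3. Aubin-Frankowski, P.-C., Szabó, Z.: Handling hard affine SDP shape constraints in RKHSs. Journal of Machine Learning Research **23** (2022)
4. Marteau-Ferey, U., Bach, F., Rudi, A.: Non-parametric models for non-negative functions. In: Advances in Neural Information Processing Systems **33** (2020)
5. Hettich, R., Kortanek, K.O.: Semi-infinite programming: theory, methods, and applications. SIAM Review **35** (1993) 380–429
6. Bolte, J., Daniilidis, A., Lewis, A.S.: Generic optimality conditions for semialgebraic convex programs. Mathematics of Operations Research **36** (2011) 55–70
7. Polyanskiy, Y., Wu, Y.: Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244 (2020)
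8. Han, Y., Shen, Y., Wu, Y.: Self-regularization and structural adaptation of NPMLE for Gaussian mixture models in all dimensions. arXiv:2610.40566 (2026)
9. Jiang, H.: Polylogarithmic sparsity of randomly reweighted NPMLEs for Gaussian mixtures. arXiv:2610.01088 (2026)
10. Buhovsky, L., Polterovich, I., Polterovich, L., Shelukhin, E., Stojisavljević, V.: Persistent transcendental Bézout theorems. Forum of Mathematics, Sigma **12** (2024)
11. Yomdin, Y., Comte, G.: Tame Geometry with Application in Smooth Analysis. Springer (2004)
12. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer (1998)
13. Bonnans, J.F., Shapiro, A.: Perturbation Analysis of Optimization Problems. Springer (2000)
14. Wongkew, R.: Volumes of tubular neighbourhoods of real algebraic varieties. Pacific Journal of Mathematics **159** (1993) 177–184
15. Griffiths, P., Harris, J.: Principles of Algebraic Geometry. Wiley (1978)
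16. Fulton, W.: Intersection Theory. Springer (1984)
17. Steinwart, I., Hush, D., Scovel, C.: An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. IEEE Transactions on Information Theory **52** (2006) 4635–4643
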